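# Shielding Several Attributes: The Price of Being Fair on Every Run

Claude

*Autonomous unpublished manuscript*

## Abstract

Automated decisions are often audited for several sensitive attributes at once. Fairness shields overwrite a classifier's decisions so that empirical demographic parity holds, up to a threshold $\kappa$, on every run. They were introduced for one binary attribute, and we show how far they extend to $d\ge2$ overlapping ones when $\kappa$ is small. If all attribute combinations can occur and $d\le\log_2(1/\kappa)$, then on every run each shield gives almost the same decision to the first $\Omega(2^d/\kappa)$ individuals, or to all of them if the horizon is shorter. For unit intervention costs and uniformly random attributes and recommendations, we show that the optimal expected cost over a horizon $T\ge1/\kappa$ has order
$$\min\Big\{T,\ \frac{2^d+\ln d\cdot\ln(2+\min\{\kappa T,1/\kappa\})}{\kappa},\ \frac{\ln d}{\kappa^2}\Big\}.$$
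This holds outside a short window of values of $d$, in which our bounds differ by $O(\ln\ln(1/\kappa))$. The upper bound is attained by explicit shields that are fair after every step. On the same inputs, allowing a small failure probability reduces the dependence on $d$ from $2^d$ to $\sqrt d$, up to logarithmic factors.

## 1 Introduction

A classifier that is fair in distribution can still produce a visibly biased sequence of decisions. Cano et al. (2025a) address this with *fairness shields*, which observe a deployed classifier and overwrite some of its recommendations. Their FinHzn shield makes the empirical bias at most $\kappa$ at a horizon $T$ on **every** run, at minimum expected cost. Their three periodic shields repeat this guarantee under assumptions on the order in which the groups appear.

These shields protect one binary attribute. Three of the four datasets on which they were evaluated have two sensitive attributes, and these were shielded separately. Extending the method looks routine, since each further attribute adds only two counters to the dynamic program. We show that the obstacle lies in the guarantee itself, whatever the synthesis algorithm.

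**Example 1 (Running example: scholarships).** A foundation decides on applications as they arrive. It records $d$ binary attributes, such as disability, rural residence, and first-generation status. At the end of the year, an auditor compares the two acceptance rates for each attribute, and never examines combinations of attributes. The foundation's classifier is perfectly fair in distribution. How many recommendations must be overwritten to be certain of passing the audit?

**Lower bounds.** Let $\ell=\log_2(1/\kappa)$. For $2\le d\le\ell$, every shield starts with a phase of length $\Omega(\min\{T,2^d/\kappa\})$ in which it accepts almost everyone or rejects almost everyone (Thm. 4). This needs only that $\kappa$ is small and that all attribute combinations can occur. Although just $d$ constraints are audited, the shield waits as long as it would take to see about $1/\kappa$ members of each of the $2^d$ intersections. On uniform inputs, it also pays $\Omega(\ln d/\kappa)$ each time the number of decisions doubles, between times of order $\ln d/\kappa$ and $1/\kappa^2$ (Lem. 5).

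**Matching shields.** We construct shields that are fair after every step of every input sequence and need no offline synthesis (Thm. 7). On uniform inputs, their cost matches the lower bounds up to a constant factor unless $\ell<d<\ell+\sqrt\ell$.

**The role of certainty.** On uniform inputs, the exponential term disappears if the shield may fail with probability $\delta$ (Thm. 8). Tab. 1 summarizes the results.

| Guarantee | Attributes | Least expected total cost |
|---|---|---|
| every run | $2\le d\le\ell$ | $\Theta\big((2^d+\ell\ln d)/\kappa\big)$ |
| every run | $d\ge\ell+\sqrt\ell$ | $\Theta(\ln d/\kappa^2)$ |
| probability $1-\delta$ | $d\ge2$ | $O\big(\sqrt d\,\ln d\,\ln(d/(\kappa\delta))/\kappa\big)$ |

*Table 1: Cost of periodic shielding over an infinite run, for any period, uniform inputs, unit costs, and small $\kappa$.*

## 2 Shielding Several Attributes

**Inputs.** Throughout, $d\ge2$. At step $t$, an individual of *type* $g_t\in\{0,1\}^d$ arrives with a recommendation $r_t\in\{0,1\}$. The pairs $(g_t,r_t)$ are drawn independently from a distribution under which every type has positive probability. The input is *uniform* if all $d+1$ bits are independent fair coins, in which case the classifier has no bias in distribution.

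**Shields and cost.** A shield maps the history and the current input to a decision $y_t\in\{0,1\}$, where 1 means acceptance. It pays one unit whenever $y_t\ne r_t$.

**Fairness.** Attribute $j$ defines the two *groups* $\{g:g_j=0\}$ and $\{g:g_j=1\}$. Its bias is the absolute difference of their empirical acceptance rates. Following Cano et al. (2025a), the bias is 0 if one of the groups has not appeared. Let $\varphi$ be the largest bias among the $d$ attributes.

**Definition 1.** A shield is *$T$-fair* if $\varphi\le\kappa$ after $T$ steps of every run. It is *periodic* if it is $T$-fair for all multiples $T$ of some period, and *always fair* if it is $T$-fair for all $T$. We write $\mathrm{OPT}(T)$ for the least expected cost of a $T$-fair shield over $T$ uniform inputs.

Thus $\mathrm{OPT}(T)$ is the cost of the FinHzn shield for $\varphi$. Randomization does not change it, because the coins of an almost surely fair shield can be fixed without losing fairness or raising the expected cost.

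**Statistics.** Let $\bar g_t$ and $\rho_t$ be the averages of the first $t$ types and decisions. Define
$$C_t=\sum_{i\le t}(g_i-\bar g_t)y_i,\qquad H_{t,j}=t\,\bar g_{t,j}(1-\bar g_{t,j}),\qquad H_t=\min_jH_{t,j}.$$
Then $|C_{t,j}|$ is $H_{t,j}$ times the bias of attribute $j$. Hence $\varphi\le\kappa$ exactly when $|C_{t,j}|\le\kappa H_{t,j}$ for all $j$.

For $t\ge2$, put $\gamma_t=(t-1)/t$ and $a_t=g_t-\bar g_{t-1}\in[-1,1]^d$. The standard covariance updates (Welford 1962) are
$$C_t=C_{t-1}+\gamma_t(y_t-\rho_{t-1})a_t,\qquad H_{t,j}=H_{t-1,j}+\gamma_ta_{t,j}^2.\tag{1}$$
They also hold for real-valued decisions.

**Main result.** All constants, including those in asymptotic notation, are absolute. We assume $\kappa\le\kappa_0$ for a sufficiently small constant $\kappa_0>0$, and write
$$\ell=\log_2(1/\kappa),\qquad G=\ln(2+\min\{\kappa T,1/\kappa\}),\qquad L=\ln(2+\max\{0,d-\ell\}).$$

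**Theorem 1 (Optimal cost).** *Let $d\ge2$, $\kappa\le\kappa_0$, $T\ge1/\kappa$, and*
$$Q=\min\Big\{T,\ \frac{2^d+G\ln d}{\kappa},\ \frac{\ln d}{\kappa^2}\Big\}.$$
*If $d\le\ell$ or $d\ge\ell+\sqrt\ell$, then $\mathrm{OPT}(T)=\Theta(Q)$. For the remaining $d$, it lies between $\Omega(Q/\ln d)$ and $O(Q)$. The same bounds with $T=\infty$ hold for the least expected total cost of a periodic shield on uniform inputs, for every period.*

The next two sections explain the arguments. Complete proofs are in App. A.

## 3 Lower Bounds for FinHzn Shields

### 3.1 A Distant Horizon Does Not Help

A $T$-fair shield is audited only once, so it might plan to repair an early bias later. With two attributes this plan fails, because all remaining individuals may lie outside the groups that need repair.

**Lemma 2.** *On every run of a $T$-fair shield:*

1. *At each time $t\le T$, every group that has appeared has an acceptance rate within $2\kappa$ of $\rho_t$. Consequently $\|C_t\|_\infty\le\kappa t$.*
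2. *If $n<T$ and $n+1<1/(2\kappa)$, the first $n$ decisions are equal.*

**Example 2 (Continuation of Ex. 1).** Lem. 2 holds for every $\kappa>0$. Take two attributes, $\kappa=0.01$, and an audit after a million applications. The first 48 applicants must receive the same decision, whoever they are.

### 3.2 The Initial Decisions Are Almost Constant

Let $M_n$ be the number of occurrences of the rarer decision among the first $n$ decisions.

**Lemma 3.** *Let $m\ge2$ and $b$ be positive integers with $m+b+1\le d$. Let $1\le s\le n$ and $n+s\le T$. Put $D=2\kappa n$ and $\lambda=\min\{1,\ln m/(2D)\}$. If $2^b\lambda\ge2^{13}$, then on every run of a $T$-fair shield,*
$$M_n=O\Big(\frac ns\Big(\kappa n+\frac{\kappa^2n^2}{\ln m}\Big)\Big).$$

The proof extends the run by $s$ individuals. We use $m$ attributes to raise a convex potential of $C_t$ through its curvature. The shield could exploit the slope of this potential, so we cancel the slope by writing it in binary on $b$ further attributes. The precision $2^{-b}$ of this encoding produces the exponential dependence on $d$.

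After the cancellation, every acceptance raises the potential and no rejection lowers it. The shield can therefore accept only a few individuals. A last attribute turns the resulting drop in the acceptance rate into a bias, unless the rate was already close to zero.

This extension is very unlikely to occur. Nevertheless, the shield must be prepared for it after every history, including the typical ones.

**Theorem 4 (Almost constant decisions).** *There is a constant $c>0$ such that the following holds. Let $d\ge2$, $0<\varepsilon\le1/2$, $\kappa\le c\varepsilon^2$, and*
$$n\le\min\Big\{T,\ c\varepsilon^2\,\frac{2^d}{\kappa},\ c\varepsilon^2\,\frac{L}{\kappa^2}\Big\}.$$
*If every type has positive probability, then $M_n\le\varepsilon n+1$ on every run of every $T$-fair shield.*

### 3.3 Every Doubling of Time Has a Cost

After the initial phase, Lem. 2 still confines $C_t$ to a cube of radius $\kappa t$. The recommendations alone would move it by about $\sqrt t$, which is larger until time $1/\kappa^2$.

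**Lemma 5.** *There is a constant $c>0$ such that, on uniform inputs, every $T$-fair shield pays at least $\ln d/(4000\kappa)$ in expectation during steps $n+1,\dots,2n$, whenever $\ln d/\kappa\le n\le\min\{T/2,\,c/\kappa^2\}$.*

## 4 Shields That Match the Lower Bounds

### 4.1 Fairness on Every Run

Our shield has two parameters $0<h_1\le h$, with $h\ge2\ln(2d)/\kappa^2$. If a formula below gives $h_1>h$, we use $h_1=h$ instead. The phase of step $t$ is determined by the nondecreasing quantity $H_{t-1}$, where $H_0=0$.

**Phase I: waiting ($H_{t-1}<h_1$).** The shield rejects.

**Phase II: steering ($h_1\le H_{t-1}<h$).** The shield chooses a fractional decision $f_t\in[0,1]$ and then rounds it. We set $f_t=0$ in Phase I. Let $\bar f_t$ and $U_t$ be defined like $\rho_t$ and $C_t$, with $f$ in place of $y$. Put
$$W=2d^2,\qquad\lambda_t=\frac{4\ln(6W)}{\kappa H_t},\qquad\Psi_t=\sum_j\cosh(\lambda_tU_{t,j}).$$
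Fix a partition of the attributes into two halves, of sizes $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. At step $t$, write $\lambda=\lambda_{t-1}$, $w_j=\sinh(\lambda U_{t-1,j})$, and $S=\sum_jw_j(g_{t,j}-\frac12)$.

1. *Inner step* ($\Psi_{t-1}\le W$). Choose a half $J$ uniformly. If $g_{t,j}=\mathbf 1\{U_{t-1,j}\ge0\}$ for all $j\in J$, then with probability $16\cdot2^{|J|}\lambda$ set $f_t=0$. We call this a *nudge*. In the absence of a nudge, set $f_t=r_t$.
2. *Outer step* ($\Psi_{t-1}>W$). Set $f_t=\mathbf 1\{S<0\}$, unless this would increase $\sum_j\cosh(\lambda U_j)$. In that case set $f_t=\bar f_{t-1}$, which leaves $U$ unchanged. We call this fallback the *guard*.
3. *Rounding.* If $f_t\in\{0,1\}$, output $y_t=f_t$. Otherwise choose $y_t$ so that $R(g)=\sum_{i\le t:\,g_i=g}(y_i-f_i)$ stays in $[-\frac12,\frac12]$ for $g=g_t$.

A nudge rejects someone who belongs to the favored group for half of the attributes, so one intervention corrects many biases. Nudges keep outer steps rare, while the guard and the rounding protect against all input sequences.

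**Phase III: watching ($H_{t-1}\ge h$).** The shield outputs $r_t$ unless this would make
$$\Phi_t=\sum_j2\cosh(\kappa C_{t,j})\,e^{-\kappa^2H_{t,j}}$$
larger than 1. In that case it outputs $1-r_t$.

Each step takes $O(d)$ arithmetic operations and exponentials, and one lookup of $R(g_t)$. From now on, $K$ is a sufficiently large constant.

**Lemma 6 (Correctness).** *If $h_1=h$ or $h_1\ge K2^d/\kappa$, the shield is well defined and always fair, for every input sequence and every outcome of its coins.*

**Theorem 7 (Cost).** *Let $d\ge2$ and $\kappa\le\kappa_0$, and let the input be uniform.*

1. *With $h_1=h=K\ln d/\kappa^2$, the expected total cost is $O(\ln d/\kappa^2)$.*
2. *With $h_1=K2^d/\kappa$ and $h=K\ln(d/\kappa)/\kappa^2$, the expected cost of the first $T$ steps is $O((2^d+G\ln d)/\kappa)$, for every $T\le\infty$.*

### 4.2 Fairness with High Probability

The long waiting phase makes room for the rounding errors of $2^d$ types. If rare failures are acceptable, we can remove the guard and the nudges. Then nothing needs rounding, and the waiting phase can be much shorter.

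**Theorem 8.** *Let $d\ge2$, $\kappa\le\kappa_0$, and $0<\delta\le1/2$. On uniform inputs, some shield keeps $\varphi\le\kappa$ at all times with probability at least $1-\delta$, and has expected total cost*
$$O\Big(\frac{\sqrt d\,\ln d}{\kappa}\,\ln\frac d{\kappa\delta}\Big).$$

**Example 3 (Continuation of Ex. 2).** Suppose the foundation records $d=\lfloor\ell\rfloor$ attributes and its inputs are uniform. Passing all audits with certainty costs $\Theta(1/\kappa^2)$ interventions. Passing them with probability $1-\kappa$ costs $O(\ell^{3/2}\ln\ell/\kappa)$.

## 5 Related Work

Bounded-horizon and periodic fairness were proposed by Alamdari et al. (2024). The shielding model is due to Cano et al. (2025a). They observe that a single-attribute shield can be forced into constant decisions when $\kappa<1/T$ and the arrival order is very skewed. Thm. 4 shows that, with several attributes, almost constant behavior occurs on all runs.

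Cano et al. (2025b) study enforcement for sequences of coin tosses. Energy shields (Cano et al. 2026) give high-probability and limit guarantees for one sequence or two groups, and we borrow the idea of random nudges from them. Overlapping groups are well studied in the static setting (Kearns et al. 2018). Ao et al. (2024) bound the regret of online allocation under a running average constraint. We know of no earlier bounds on the optimal cost of shielding several attributes.

Our techniques descend from vector balancing games, in which one player presents vectors and the other signs them to keep their sum small. Spencer (1977) introduced the hyperbolic cosine potential, which gives imbalance $O(\sqrt{n\ln d})$ after $n$ rounds, and the adversary who plays orthogonally to the current position. Bárány (1979) determined, within a factor of two, the best imbalance over unboundedly many rounds for a finite set of non-collinear vectors. For zero-one vectors it has order $2^d$, and our rounding uses the corresponding strategy of balancing each type separately. Equating these two quantities with $\kappa n$ suggests the scales $\ln d/\kappa^2$ and $2^d/\kappa$.

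Those results do not give the cost of shielding. A shield chooses its own acceptance rate and can always achieve zero bias by rejecting everyone. Its tolerance also grows with time, so an attack must succeed quickly. Finally, it pays for deviating from random recommendations, which is the source of the term $G\ln d/\kappa$.

Adversaries who choose the next item as a function of the current imbalance also appear in online fair division (Benadè et al. 2018). Balancing is known to be easier for random or oblivious inputs than for adaptive ones (Bansal and Spencer 2020; Alweiss et al. 2021), and Thm. 8 reflects this. Balancing through occasional rejections is the theme of online thinning (Dwivedi et al. 2019).

## 6 Discussion and Future Work

**When are shields useful?** On uniform inputs, Hoeffding's inequality shows that the unshielded classifier passes an audit with probability $0.99$ once $T\ge K\ln d/\kappa^2$. Shielding such a classifier matters most for shorter sequences. By Thm. 1, a shield that follows most recommendations needs $T=\Omega(2^d/\kappa)$ when $d\le\ell$. For $d\ge\ell+\sqrt\ell$ it needs $T=\Omega(\ln d/\kappa^2)$, which is within a constant factor of the horizon at which the classifier passes unaided.

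**Limitations.** Our constants are not optimized, so the asymptotic results make no numerical prediction for horizons such as $T=100$. The cost bounds concern uniform inputs, although Thm. 4 and Lem. 6 do not need uniformity. For periodic shields we measure total expected cost, whereas Cano et al. (2025a) minimize the worst conditional cost of a period. In the window $\ell<d<\ell+\sqrt\ell$, we leave a gap of at most $O(\ln\ln(1/\kappa))$.

**Other directions.** Natural next steps are the optimal cost for biased classifiers and correlated attributes, and the exact dependence on the failure probability.

## Appendix A: Detailed Proofs

We use Hoeffding's lemma: if $X$ takes values in an interval of length $u$, then $\mathbb Ee^{xX}\le e^{x\mathbb EX+x^2u^2/8}$.

Let $\Delta_t=\max_j|\bar g_{t,j}-\frac12|$. On uniform inputs,
$$\mathbb P(\exists i\ge t:\Delta_i\ge x)\le2de^{-2tx^2},\qquad\mathbb E\Delta_t\le\sqrt{\frac{\ln(2d)}{2t}}\le\sqrt{\frac{\ln d}t}.\tag{2}$$
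The first bound is the maximal inequality for the nonnegative supermartingales $\exp(\pm4xi(\bar g_{i,j}-\frac12)-2x^2i)$. The second is the usual bound on a maximum of sub-Gaussian variables.

Since $H_t=t(\frac14-\Delta_t^2)$, we always have $H_t\le t/4$. On uniform inputs, we also have $\mathbb P(H_t<t/5)\le2de^{-t/10}$, and therefore
$$\mathbb E\,\#\{t:H_t<t/5\}=O(\ln d).\tag{3}$$

### A.1 Lower Bounds

**Proof of Lemma 2.** (1) At any time, the overall rate is a convex combination of the rates of the nonempty groups of any one attribute. Hence, at time $T$, every nonempty group has a rate within $\kappa$ of $\rho_T$.

Let $\Gamma$ and $\Gamma'$ be groups of different attributes, both nonempty at time $t$. Some type belongs to neither. Completing the run with this type leaves both rates unchanged, so they differ by at most $2\kappa$ at time $t$. Averaging over the groups $\Gamma'$ of one attribute shows that the rate of $\Gamma$ is within $2\kappa$ of $\rho_t$.

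For either group of attribute $j$, $|C_{t,j}|$ equals the size of the group times the distance of its rate from $\rho_t$, and it is zero if the group is empty. The smaller group has size at most $t/2$, so $|C_{t,j}|\le\kappa t$.

(2) Suppose $t\le n$ is the first step with $y_t\ne y_1$. By symmetry, assume $y_t=1$. Then $\rho_t=1/t>2\kappa$. A nonempty group that does not contain individual $t$ would have rate 0, contradicting (1). So the first $t$ individuals all have the same type.

Let the complementary type arrive next. It creates a group of size one, whose rate differs from $\rho_{t+1}$ by $1/(t+1)$ after a rejection and by $(t-1)/(t+1)$ after an acceptance. Both exceed $2\kappa$, contradicting (1). ∎

The next lemma quantifies the curvature of our potential.

**Lemma 9.** *Let $J$ be a set of $m\ge2$ attributes, let $D>0$ and $0<\lambda\le\min\{1,\ln m/(2D)\}$, and let*
$$F(C)=\lambda^{-1}\ln\sum_{j\in J}e^{\lambda C_j}.$$
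*Suppose $\|C\|_\infty\le D$, and let $p=\nabla F(C)$, a probability vector on $J$. Let $a=g-\bar g$ with $g\in\{0,1\}^d$ and $\bar g\in[0,1]^d$. For $|\eta|\le1$,*
$$F(C+\eta a)-F(C)\ge\eta\langle p,a\rangle+\tfrac15\lambda\eta^2\operatorname{Var}_p(a).$$
*If $g$ is uniform, then $\mathbb E\operatorname{Var}_p(a)\ge1/12$.*

*Proof.* Put $u_j=\lambda\eta(a_j-\langle p,a\rangle)\in[-2,2]$. The left side equals $\eta\langle p,a\rangle+\lambda^{-1}\ln\sum_jp_je^{u_j}$. Since $e^u\ge(1+u/2)^2$ for $u\ge-2$,
$$\sum_jp_je^{u_j}\ge1+\tfrac14\lambda^2\eta^2\operatorname{Var}_p(a).$$
The first claim follows from $\operatorname{Var}_p(a)\le1$ and $\ln(1+x)\ge4x/5$ on $[0,\frac14]$.

Next, $e^{2\lambda D}\le m$ gives $p_j\le m/(2m-1)\le2/3$. For $j\ne k$ we have $\mathbb E(a_j-a_k)^2\ge1/2$. Hence
$$\mathbb E\operatorname{Var}_p(a)=\tfrac12\sum_{j\ne k}p_jp_k\,\mathbb E(a_j-a_k)^2\ge\tfrac14\Big(1-\sum_jp_j^2\Big)\ge\tfrac1{12}.\qquad∎$$

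**Proof of Lemma 3.** Fix the first $n$ steps. By Lem. 2, every extension satisfies $\|C_t\|_\infty\le D$ for $n\le t\le n+s$. Exchanging the two decisions, or the two values of an attribute, only changes signs in $C_t$. We may therefore assume that exactly $M_n\le n/2$ individuals were accepted.

*Roles of the attributes.* Choose a set $J$ of $m$ attributes, $b$ other attributes $i_0,\dots,i_{b-1}$, and one more attribute $o$. Define the linear form
$$q(x)=\frac1{2^b-1}\sum_{k=0}^{b-1}2^kx_{i_k}.$$
On types, $q$ takes every multiple of $1/(2^b-1)$ in $[0,1]$. Its largest coefficient lies in $(\frac12,\frac23]$.

Label the attribute values so that $\bar g_n$ is at most $1/2$ on $o$ and $i_{b-1}$, and at least $1/2$ on $i_0,\dots,i_{b-2}$. Then $q(\bar g_n)\in[\frac16,\frac34]$. For $n\le t\le2n$, the first $n$ individuals make up at least half of the population, so on every extension
$$q(\bar g_t)\in[\tfrac1{12},\tfrac78],\qquad1-\bar g_{t,o}\ge\tfrac14.\tag{4}$$

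*The extension.* At each step $t=n+1,\dots,n+s$, let $p=\nabla F(C_{t-1})$, with $F$ from Lem. 9, and choose $g_t$ as follows.

- Set $g_{t,o}=1$.
- Choose the bits in $J$ so that $\operatorname{Var}_p(a_t)\ge1/12$.
- Choose the $b$ encoding bits so that $q(g_t)$ is the largest available value not exceeding $q(\bar g_{t-1})-\langle p,a_t\rangle/12$. This target lies in $[0,1]$ by (4).

Any remaining bits are arbitrary. The error $\zeta_t=\langle p,a_t\rangle+12q(a_t)$ then satisfies
$$-\frac\lambda{480}\le-\frac{12}{2^b-1}\le\zeta_t\le0.$$

*Few acceptances are possible.* Let $P=F+12q$ and $\eta_t=\gamma_t(y_t-\rho_{t-1})$. By (1) and Lem. 9,
$$P(C_t)-P(C_{t-1})\ge\eta_t\zeta_t+\lambda\eta_t^2/60.$$
After a rejection, $\eta_t\le0$, so this increment is nonnegative. After an acceptance, $\eta_t$ is the number of earlier rejections divided by $t$, so $\eta_t\ge1/4$. The increment is then at least
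$$\eta_t\Big(\frac\lambda{240}-\frac\lambda{480}\Big)\ge\frac\lambda{1920}.$$
On $[-D,D]^d$, the function $P$ varies by at most $26D$. So the number $B$ of acceptances in the extension is $O(D/\lambda)$.

*Conclusion.* An acceptance raises $C_{t,o}$ by at most 1. After a rejection, $\eta_t\le-M_n/(2n)$, so by (4), $C_{t,o}$ falls by at least $M_n/(8n)$. Therefore
$$-2D\le B-(s-B)\frac{M_n}{8n}.$$
Using $M_n\le n/2$, we obtain $M_n\le(n/s)(16D+9B)=O\big((n/s)D/\lambda\big)$. Finally, $D/\lambda=\max\{2\kappa n,\ 8\kappa^2n^2/\ln m\}$. ∎

**Proof of Theorem 4.** We may assume $n\ge2$. If $d\le15$ and $c$ is small, then $n<1/(2\kappa)$. By Lem. 2, the first $n-1$ decisions are equal, so $M_n\le1$.

Let $d\ge16$ and $c'=c\varepsilon^2$. We choose $m$ and $b$ as follows.

- If $d\le\ell+4$, take $m=2$ and $b=d-3$. Here $L\le\ln6$ and $\kappa n\le8c'2^b$.
- Otherwise take $b=\lceil\ell\rceil$ and $m=d-b-1\ge3$. Here $L\le\ln(m+4)\le2\ln m$ and $\kappa n\le c'L2^b$.

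For small $c$, both choices give
$$b\ge13,\qquad L\le3\ln m,\qquad\kappa n/\ln m\le12c'2^b.$$
Let $s=\lceil\varepsilon n/2\rceil\le n/2$. These inequalities show that, for small $c$, Lem. 3 applies with $n-s$ in place of $n$. Since $\kappa\le c'$ and $\kappa^2n/\ln m\le3c'$, it yields $M_{n-s}=O(c'n/\varepsilon)=O(c\varepsilon n)$. This is at most $\varepsilon n/2$ for small $c$. Hence $M_n\le M_{n-s}+s\le\varepsilon n+1$. ∎

**Proof of Lemma 5.** Use Lem. 9 with all $d$ attributes, $D=2\kappa n$, and $\lambda=\ln d/(4\kappa n)\le1$. By Lem. 2, $\|C_t\|_\infty\le D$ up to time $2n$.

Condition on the history before a step $t\in(n,2n]$. Following the recommendation would add $\eta a_t$ to $C_{t-1}$, where $\eta=\gamma_t(r_t-\rho_{t-1})$ is independent of $g_t$ and satisfies $\mathbb E\eta^2\ge1/16$. By Lem. 9, this would raise $F$ by at least $\lambda/960-\Delta_{t-1}$ in expectation.

An intervention changes the outcome by a vector of maximum norm at most 1, so it changes $F$ by at most 1. The total change of $F$ over the $n$ steps is at most $2D$. By (2), the expected number of interventions is at least
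$$\frac{n\lambda}{960}-\sqrt{n\ln d}-2D=\frac{\ln d}{3840\kappa}-\sqrt{n\ln d}-4\kappa n.$$
For $n\le c/\kappa^2$ with $c$ small, this is at least $\ln d/(4000\kappa)$. ∎

### A.2 Correctness of the Shield

**Proof of Lemma 6.** We first show that, after every step of Phases I and II,
$$\|C_t\|_\infty\le\kappa H_t/2.\tag{5}$$
In Phase I, $C_t=0$. If Phase II occurs, then $h_1\ge K2^d/\kappa$, and for large $K$ we have throughout that phase
$$\lambda_t\le\frac1{168\sqrt d},\qquad16\cdot2^{\lceil d/2\rceil}\lambda_t\le1.\tag{6}$$
So the nudge probabilities are valid.

Phase II starts with $U=0$ and $\Psi=d$. Each step changes every coordinate of $U$ by at most 1, and $\lambda_t$ is nonincreasing. Thus an inner step ends with $\Psi_t\le e^\lambda W\le1.1W$, and an outer step does not increase $\Psi$. In particular $\Psi_t\le3W$, which implies
$$\|U_t\|_\infty\le\ln(6W)/\lambda_t=\kappa H_t/4.$$

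Rounding is always possible. The two candidate values of $R(g_t)$ differ by 1 and enclose its previous value, so one of them lies in $[-\frac12,\frac12]$. Moreover,
$$|C_{t,j}-U_{t,j}|=\Big|\sum_gR(g)(g_j-\bar g_{t,j})\Big|\le\tfrac12\sum_g|g_j-\bar g_{t,j}|=2^{d-2}\le\kappa H_t/4.$$
This proves (5), and hence fairness in the first two phases.

Let $\sigma$ be the first time with $H_\sigma\ge h$. By (5),
$$\Phi_\sigma\le2de^{-\kappa^2H_\sigma/2}\le1.\tag{7}$$
Suppose that $t>\sigma$ and $\Phi_{t-1}\le1$, and fix $g_t$. If $y_t$ were a Bernoulli variable with mean $\rho_{t-1}$, Hoeffding's lemma would give
$$\mathbb Ee^{\pm\kappa(C_{t,j}-C_{t-1,j})}\le e^{\kappa^2\gamma_t^2a_{t,j}^2/8}\le e^{\kappa^2(H_{t,j}-H_{t-1,j})},$$
and so $\mathbb E\Phi_t\le\Phi_{t-1}$. Some decision therefore keeps $\Phi_t\le1$, and the shield selects such a decision. Finally, $\Phi_t\le1$ implies $|C_{t,j}|\le\kappa H_{t,j}$ for all $j$. ∎

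### A.3 Cost of the Shield

The input is uniform from here on.

**Lemma 10 (Watching).** *If (7) holds whenever Phase III is entered, the expected cost of Phase III is $O(d\kappa^{-2}e^{-\kappa^2h/3750})$.*

*Proof.* Let $\widetilde\Phi_i$ be the value that $\Phi_i$ would take if the shield followed $r_i$. In Phase III, $\Phi_i\le\widetilde\Phi_i$, and an intervention requires $\widetilde\Phi_i>1$.

Suppose $i\ge10$ and $\Delta_{i-1}\le\kappa/100$. Then $|a_{i,j}|\in[0.49,0.51]$, so $H_{i,j}-H_{i-1,j}\ge0.21$. The increment $\gamma_i(r_i-\rho_{i-1})a_{i,j}$ lies in $[-0.51,0.51]$, and its conditional mean has absolute value at most $\kappa/100$. Hoeffding's lemma gives
$$\mathbb E[\widetilde\Phi_i\mid\text{past}]\le e^{(0.15-0.21)\kappa^2}\Phi_{i-1}\le e^{-\kappa^2/25}\Phi_{i-1}.\tag{8}$$

Every step $t$ of Phase III has $t>\sigma\ge4h$. Fix $t>4h$ and put $s=\lfloor t/2\rfloor\ge10$. Let $E_i$ be the event that $\Delta_k\le\kappa/100$ for all $s\le k\le i$. By (8), the process
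$$Z_i=e^{\kappa^2(i-s)/25}\,\Phi_i\,\mathbf 1_{E_i}$$
is a supermartingale from time $\max\{\sigma,s\}$ on.

Its initial value is at most $2d$. If $\sigma\le s$, this follows from $\Phi_s\le1$. Otherwise it follows from (7), since $H_\sigma\ge\sigma/5$ on $E_\sigma$.

By (8), Markov's inequality, and (2), the probability of a Phase III intervention at step $t$ is at most
$$2de^{-\kappa^2(t-s)/25}+2de^{-\kappa^2s/5000}\le4de^{-\kappa^2t/15000}.$$
Summing over $t>4h$ proves the lemma. ∎

For Thm. 8 we also need the *unguarded* shield. It omits the nudges and the guard, so $y=f$ and $C=U$ in Phase II. If a step of Phase II produces $\Psi_t>3W$, the shield *gives up*: it follows all later recommendations and never enters Phase III.

**Lemma 11 (Steering).** *Let $h_1\ge1$, and put*
$$A=\frac{\ln d}\kappa\ln\Big(2+\frac n{h_1}\Big),\qquad A'=\sqrt{nd\ln d}.$$
*Under (6), the expected cost of Phase II up to time $n$ is $O(A+A')$. For the unguarded shield, the first inequality of (6) alone gives the bound $O(\sqrt d\,A+A')$.*

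*Proof.* Let $V_t=(\Psi_t-d)/\lambda_t$. This quantity is nonnegative, and it is zero when Phase II starts.

Consider a step $t$ of Phase II, and condition on the past. Write $\lambda,\Psi,\Delta$ for the values at time $t-1$, so that $\Psi\le3W$. Let $f$ be the fractional decision before the guard is applied, and put $v=\gamma_t(f-\bar f_{t-1})a_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$,
$$\sum_j\cosh\big(\lambda(U_{t-1,j}+v_j)\big)\le\Psi+\lambda\langle w,v\rangle+\lambda^2\Psi.\tag{9}$$
The guard can only lower the left side. Also, $(\cosh(\lambda x)-1)/\lambda$ is nondecreasing in $\lambda$, and $\lambda_t\le\lambda$. Hence
$$V_t-V_{t-1}\le\langle w,v\rangle+\lambda\Psi.$$
We have $\Psi-d\le\|w\|_1\le\Psi$ and $\mathbb ES=0$. Replacing $\bar g_{t-1}$ by $\frac12$ in $a_t$ therefore gives
$$\mathbb E\langle w,v\rangle\le\gamma_t\,\mathbb E[fS]+\Psi\Delta.\tag{10}$$

*Inner steps.* Without nudges, $\mathbb E[fS]=0$, so the expected increment of $V$ is at most $W\lambda+W\Delta$.

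With nudges, a nudge on a given half $J$ has probability $8\lambda$. Conditional on it, $r_tS$ has mean $\frac14\sum_{j\in J}|w_j|$, because $r_t$ and the bits outside $J$ remain uniform. Thus $\mathbb E[fS]=-2\lambda\|w\|_1$. Since $\gamma_t\ge1/2$, the expected increment of $V$ is at most
$$-\lambda\|w\|_1+\lambda\Psi+\Psi\Delta\le d\lambda+W\Delta.$$

*Outer steps.* By symmetry, $\mathbb E[fS]=-\frac12\mathbb E|S|$. From $\mathbb ES^2=\|w\|_2^2/4$ and $\mathbb ES^4\le3(\mathbb ES^2)^2$, Hölder's inequality gives $\mathbb E|S|\ge\|w\|_2/(2\sqrt3)$. Since $\Psi>W\ge2d$, we also have $\|w\|_2\ge\|w\|_1/\sqrt d\ge\Psi/(2\sqrt d)$. So (10) becomes
$$\mathbb E\langle w,v\rangle\le\Psi\Big(-\frac1{28\sqrt d}+\Delta\Big).\tag{11}$$
By (6), the expected increment of $V$ is at most $-W/(56\sqrt d)+3W\Delta$.

*Summation.* Let $\beta=d$ with nudges and $\beta=W$ without them. Sum the increments over the steps $t\le n$ of Phase II. Since $V\ge0$,
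$$\mathbb E\,\#\{\text{outer steps}\}\le\frac{56\sqrt d}W\ \mathbb E\sum_t\big(\beta\lambda_{t-1}+3W\Delta_{t-1}\big).$$
The expected number of nudges is at most $16\,\mathbb E\sum_t\lambda_{t-1}$. No other step of Phase II has a cost.

In these sums, $t-1\ge4h_1$. We have $\lambda_{t-1}=O(\ln d/(\kappa t))$ when $H_{t-1}\ge(t-1)/5$, and $\lambda_{t-1}\le1$ otherwise. So (3) gives $\mathbb E\sum_t\lambda_{t-1}=O(A)$. By (2), $\mathbb E\sum_t\Delta_{t-1}=O(\sqrt{n\ln d})$. Substituting $W=2d^2$ proves both bounds. ∎

**Proof of Theorem 7.** By (3), Phase I has expected length at most $5h_1+O(\ln d)$. Likewise, only $O(\ln d)$ steps of Phase II are expected after time $5h$.

(1) Phase II is empty, and Phase III costs $O(1/\kappa^2)$ by Lem. 10. The total is $O(\ln d/\kappa^2)$.

(2) Phase I costs $O(2^d/\kappa)$. For large $K$, Phase III costs $O(1)$ by Lem. 10. If Phase II occurs, apply Lem. 11 with $n=\min\{T,\lceil5h\rceil\}$.

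Since $n/h_1\le\kappa T$ and $n/h_1=O(\kappa^{-2})$, we have $A=O(G\ln d/\kappa)$. Either $T\le\kappa^{-2}$ or $G\ge\ln(1/\kappa)$, and in both cases $n=O((G+\ln d)/\kappa^2)$. Therefore
$$A'=O\Big(\frac{\sqrt{(G+\ln d)\,d\ln d}}\kappa\Big)=O\Big(\frac{G+d\ln d}\kappa\Big)=O\Big(\frac{G+2^d}\kappa\Big).\qquad∎$$

**Proof of Theorem 8.** If $d>\kappa^{-2}$, Thm. 7(1) already gives the bound. Otherwise use the unguarded shield with
$$h_1=\frac{K\sqrt d\,\ln d}\kappa\ln\frac d{\kappa\delta},\qquad h=\frac{K\ln(d/\kappa)}{\kappa^2}.$$
If this gives $h_1\ge h$, there is no Phase II, and Lems. 6 and 10 suffice. So assume $h_1<h$.

In Phase II, $\lambda_t\le\lambda_*:=4\ln(6W)/(\kappa h_1)\le1/(168\sqrt d)$. The cost bound follows from (3), Lem. 10, and Lem. 11 with $n=\lceil5h\rceil$.

As long as $\Psi_t\le3W$, inequality (5) holds. So the shield is fair at all times unless it gives up, and it remains to bound the probability of giving up.

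Let $E$ be the event that $\Delta_t\le1/(168\sqrt d)$ for all $t\ge4h_1$. Since $d\le\kappa^{-2}$, we have $h_1/d\ge K\ln2\cdot\ln(d/(\kappa\delta))$. By (2), $E$ fails with probability at most $\delta/2$. On $E$, Phase II ends by time $6h$.

In an outer step, (9) gives $\Psi_t\le\Psi_{t-1}e^{\lambda(X+\lambda)}$, where $X=\langle w,v\rangle/\Psi_{t-1}\in[-1,1]$. If $\Delta_{t-1}\le1/(168\sqrt d)$, then (11) gives
$$\mathbb E[X+\lambda\mid\text{past}]\le-\frac1{42\sqrt d}.$$
Put $k=1/(42\sqrt d\,\lambda_*)$. By Hoeffding's lemma,
$$\mathbb E[\Psi_t^k\mid\text{past}]\le\Psi_{t-1}^k\exp\Big(-\frac{k\lambda}{42\sqrt d}+\frac{k^2\lambda^2}2\Big)\le\Psi_{t-1}^k.$$

Thus $\Psi^k$ is a supermartingale along each maximal block of outer steps, stopped if $\Delta$ exceeds its bound. Each block starts with $\Psi\le1.1W$. By the maximal inequality, the stopped process exceeds $(3W)^k$ with probability at most $(1.1/3)^k\le e^{-k}$.

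A union bound over the starting times shows that the shield gives up with probability at most $\delta/2+6he^{-k}$. Since $k=\Omega(K\ln(d/(\kappa\delta)))$, this is at most $\delta$ for large $K$. ∎

### A.4 The Optimal Cost

**Proof of Theorem 1.** The upper bounds follow from Lem. 6, Thm. 7, and the trivial bound $T$.

For the lower bound, apply Thm. 4 with $\varepsilon=1/8$ and the largest admissible $n$. Since $T\ge1/\kappa$ and $\kappa_0$ is small, $n\ge16$. Among the first $n$ recommendations, the rarer value occurs at least $n/2-\sqrt n/2$ times in expectation. Each intervention changes this count by at most 1. Hence
$$\mathrm{OPT}(T)\ge\frac n2-\frac{\sqrt n}2-\frac n8-1\ge\frac{3n}{16}=\Omega\Big(\min\Big\{T,\frac{2^d}\kappa,\frac L{\kappa^2}\Big\}\Big).$$

Next, Lem. 5 applies to at least $G-K\ln d$ disjoint blocks $(n,2n]$ with $n$ a power of two. If $G\ge2K\ln d$, this gives $\mathrm{OPT}(T)=\Omega(G\ln d/\kappa)$. Otherwise $G\ln d=O(\ln^2d)=O(2^d)$. In both cases,
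$$\mathrm{OPT}(T)=\Omega\Big(\min\Big\{T,\ \frac{2^d+G\ln d}\kappa,\ \frac L{\kappa^2}\Big\}\Big).\tag{12}$$

It remains to compare (12) with $Q$.

- If $d\le\ell$, the middle term is $O(1/\kappa^2)$, so the right side is $\Omega(Q)$.
- If $d\ge\ell+\sqrt\ell$, then $d\le(d-\ell)^2+(d-\ell)$. Hence $L\ge\frac12\ln d$, and the right side is again $\Omega(Q)$.
- For the remaining $d$, the inequality $L\ge\ln2$ gives $\Omega(Q/\ln d)$.

Finally, a periodic shield is $T$-fair for arbitrarily large $T$. Its expected total cost is therefore bounded below by (12) with $T=\infty$. ∎
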